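# Lower bounds on the number of independence tests for the bi-objective minimum weight basis problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme-supported non-dominated points of the bi-objective minimum weight basis problem can be computed with $O(m^2)$ independence tests on a matroid with $m$ elements. We study how far this can be improved when the matroid is given by an independence oracle.

Dichotomic search and the algorithms of Bachtler, Fritz, and Ruzika only test sets with at most one element outside a supported basis. We show that every algorithm with this property needs $\Omega(m^2)$ tests in the worst case.

Our main result places no restriction on the tested sets. We construct instances whose supported bases form a path of $O(m)$ single exchanges, but on which every algorithm that never errs needs $\Omega(m^{5/4})$ tests, even to confirm a given answer. Hence, no such algorithm is nearly linear in the size of its input and output. We complement this with a deterministic algorithm that uses $O((m+(mk)^{2/3})\log^2 m)$ tests, where $k$ is the total number of exchanges between consecutive optimal bases. For $k=O(m)$, the best possible exponent of a deterministic algorithm therefore lies between $5/4$ and $4/3$.

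## 1 Introduction

A bi-objective combinatorial problem can have exponentially many non-dominated points, so one often settles for the set $Y_{ESN}$ of extreme-supported ones. This set contains an optimal point for every weighted sum of the objectives. For the bi-objective minimum weight basis problem (BMWB) on a matroid with $m$ elements and rank $r$, it has $O(mr^{1/3})$ points [Dey98], and this order is attained [Epp98].

Algorithms for general matroids access them through independence tests. Dichotomic search [AN79] runs the Greedy algorithm repeatedly and uses $O(m\,|Y_{ESN}|)$ tests. Bachtler, Fritz, and Ruzika [BFR26] propose two alternatives. The first walks along adjacent supported bases, that is, bases that differ by one exchange. The second updates a basis whenever elements change their order and uses $O(m^2)$ tests.

Such algorithms suggest that the work could be proportional to the changes in the basis. If $k$ exchanges occur in total, one would hope for $m+k$ tests, up to logarithmic factors. For special matroids, there are algorithms that pay per change. For example, $O(n^{2/3}\log^{4/3}n)$ time per change suffices for spanning trees on $n$ vertices [AEGH98]. Cong, Xu, and Zhou [CXZ26] use geometric algorithms for uniform matroids, note the lack of a counterpart for general ones, and resort to dichotomic search there.

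We show that, for algorithms that never err, this hope fails by a polynomial factor. We know of no earlier lower bound for this problem that is polynomially larger than $m+k$. The closest work is that of Eppstein [Epp98], who uses convex polygons in line arrangements to make the output large. We also use lines with many concurrencies, but keep the output small and make it expensive to confirm. For comparison, $\Omega(m\log m)$ tests are known to be necessary for deterministic matroid intersection [BMNT23] and for finding the components of a matroid [AR26]. Those bounds rest on communication complexity and counting, whereas ours comes from a dimension argument.

The idea is as follows. An exchange is only optimal if all cheaper elements lie in a certain hyperplane. To confirm this for $s$ superfluous elements, an algorithm must exhibit $s$ circuits in that hyperplane. Usually, it can reuse these circuits at later exchanges. We construct matroids in which it cannot.

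**Contributions and outline.** Section 2 fixes the model. In Section 3, we develop a generic construction of instances whose supported bases form a path, and we determine which circuits an algorithm has to find in them. In Section 4, we apply it to algorithms that only test sets close to supported bases. For these, the bounds of [BFR26] and of dichotomic search cannot be improved.

Section 5 contains our main result. For $r\le k\le m$ with $k\sqrt r\ge m$, every algorithm that never errs needs $\Omega(\sqrt{mk}\,r^{1/4})$ tests on some instance that has these parameters up to constant factors. In Section 6, we show that $O((m+(mk)^{2/3})\log^2m)$ tests always suffice. These last two bounds do not match.

## 2 Preliminaries

In this section, we recall the problem, explain what an algorithm must know when it stops, and introduce the matroids we use. We refer to [Oxl11] for matroid theory and write $[n]=\{1,\dots,n\}$.

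### 2.1 Minimum weight bases and the Greedy algorithm

An instance of BMWB consists of a matroid $M$ of rank $r$ on a set $E$ of $m$ elements and costs $c=(c_1,c_2)\colon E\to\mathbb R^2$. The *image* of a basis $B$ is $\sum_{e\in B}c(e)$. If $Y$ is the set of all images, then $Y_{ESN}$ is the set of extreme points of $\operatorname{conv}(Y)+\mathbb R^2_{\ge0}$.

For $\lambda\in\mathbb R$, let $c_\lambda=\lambda c_1+(1-\lambda)c_2$ and let $X_\lambda$ be the set of bases of minimum $c_\lambda$-cost. Every affine function of $\lambda$ arises from exactly one cost vector, so we may prescribe costs as affine functions. A basis is *supported* if it lies in $X_\lambda$ for some $\lambda\in(0,1)$.

The set $Y_{ESN}$ consists of the images of the bases that are optimal on a subinterval of $[0,1]$ of positive length. It determines the optimal value for every $\lambda\in[0,1]$, and vice versa.

Given an ordering of $E$, the Greedy algorithm accepts an element if and only if its predecessors do not span it. In particular, it never accepts the last element of a circuit. The bases in $X_\lambda$ are its results for the orderings that are non-descending in $c_\lambda$.

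**2.1 Definition.** Remove from $(0,1)$ all $\lambda$ at which two elements with different cost vectors have the same cost $c_\lambda$. Choose weights $\mu_0<\dots<\mu_b$, one from each remaining interval. Let $<_i$ order $E$ by $c_{\mu_i}$, with ties broken by a fixed numbering of $E$, and let $G^i$ be its Greedy basis. The *number of exchanges* is
$$k=\sum_{i=1}^b|G^i\setminus G^{i-1}|.$$
The instance is *non-degenerate* if, for every $\lambda\in(0,1)$, the set $X_\lambda$ consists of one basis or of two adjacent bases with different images.

The images of the $G^i$ are exactly the points of $Y_{ESN}$. Two elements change their order at most once, and transposing two neighbours in an ordering changes the Greedy basis by at most one exchange. Hence $b,k\le\binom m2$. In a non-degenerate instance, $k=|Y_{ESN}|-1$ and the supported bases form a path of $k$ single exchanges.

### 2.2 Independence tests and certificates

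An algorithm receives $E$ and $c$, may test subsets of $E$ for independence, and must return $Y_{ESN}$. We only count the tests. An algorithm is *exact* if it never returns a wrong answer. It may be deterministic or randomised. We call a matroid *rational* if it is representable over $\mathbb Q$.

**2.2 Definition.** A set $\mathcal C$ of circuits of $M$ is a *certificate* for $(M,c)$ if $(M',c)$ has the same set $Y_{ESN}$ for every rational matroid $M'$ of rank $r$ on $E$ in which

(a) all independent sets of $M$ are independent and

(b) all members of $\mathcal C$ are dependent.

**2.3 Observation.** Take a run of an exact algorithm on $(M,c)$ and choose one circuit in each dependent set it tests. These circuits form a certificate, since any matroid satisfying (a) and (b) answers all tests as $M$ does.

Thus, a lower bound on the size of certificates applies to every run. It remains valid if the algorithm knows the rank, is promised a rational matroid, and only has to confirm a proposed answer.

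### 2.3 Generic matrices

A rational matrix is *generic* if every square submatrix whose determinant expansion has a non-zero term is non-singular. Generic matrices exist for every pattern of non-zero entries, as only finitely many non-zero polynomials must not vanish. A set of columns is then independent if and only if it can be matched to distinct rows along non-zero entries. So the column matroid is transversal.

**2.4 Lemma.** The columns of a circuit $C$ of a generic matrix have non-zero entries in fewer than $|C|$ rows.

*Proof.* By Hall's theorem, some $C'\subseteq C$ has non-zero entries in fewer than $|C'|$ rows. This set is dependent, so $C'=C$. ∎

## 3 A generic construction

We now build instances with one exchange for each row of a matrix. The first subsection describes the instances and their optimal bases. The second shows which circuits a certificate must contain.

### 3.1 Prescribing the optimal bases

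We start from a set $U$ of elements that will never be in an optimal basis. For each row $i$, we specify the elements $N_i$ of $U$ on which it is non-zero. We also specify elements $P_i$ that would improve the $i$th exchange if their entries in this row were non-zero.

**3.1 Definition.** A *layout* consists of a finite set $U$ with costs, weights $0<\lambda_1<\dots<\lambda_r<1$, and sets $P_i,N_i\subseteq U$ for $i\in[r]$ such that
$$c_{\lambda_i}(p)<c_{\lambda_i}(u)\qquad\text{for all }p\in P_i,\ u\in N_i.$$

Given a layout, choose numbers $\eta_i$ that exceed the $c_{\lambda_i}$-costs in $P_i$ and are smaller than those in $N_i$. The ground set $E$ consists of $U$ and $2r$ new elements $e_i^+,e_i^-$ with costs
$$c_\lambda(e_i^\pm)=\eta_i\pm\Gamma(\lambda-\lambda_i).$$
Let $A$ be a generic matrix with $r$ rows and column set $E$ whose $i$th row is non-zero exactly on
$$N_i\cup\{e_j^+:j\le i\}\cup\{e_j^-:j\ge i\}.$$
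Let $M$ be its column matroid. For $0\le i\le r$, we set
$$B^i=\{e_1^-,\dots,e_i^-,e_{i+1}^+,\dots,e_r^+\},$$
and for $i\in[r]$, we set $F_i=B^{i-1}\cap B^i$. We choose $\Gamma$ so large that the following properties hold.

(a) At $\lambda_i$, the elements of $F_i$ are cheaper than all others. The elements $e_j^+$ with $j<i$ and $e_j^-$ with $j>i$ cost more than $\eta_i$.

(b) For $\lambda\le0$, the elements of $B^0$ are cheaper than all others. For $\lambda\ge1$, those of $B^r$ are.

(c) The parallel cost functions of the elements of $B^0$ are pairwise distinct, as are those of $B^r$.

For (b), note that the inequalities at $0$ and $1$ extend outwards once $\Gamma$ exceeds the absolute values of all slopes in $U$. We call $(M,c)$ the *instance of the layout*.

**3.2 Lemma.** Let $\lambda_0=-\infty$ and $\lambda_{r+1}=\infty$. Then $X_{\lambda_i}=\{B^{i-1},B^i\}$ for $i\in[r]$, and $X_\lambda=\{B^i\}$ for $\lambda_i<\lambda<\lambda_{i+1}$. In particular, the instance is non-degenerate and has $r$ exchanges.

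*Proof.* The column $e_j^-$ is non-zero in the rows $1,\dots,j$, and $e_j^+$ is non-zero in the rows $j,\dots,r$. So the columns of $B^i$ form a block diagonal matrix with triangular blocks and non-zero diagonal, and $B^i$ is a basis. Row $i$ vanishes on the $r-1$ independent columns $F_i$. Hence, $F_i+e$ is a basis if and only if $A_{ie}\ne0$.

At $\lambda_i$, the Greedy algorithm first accepts $F_i$, by (a). It then accepts a cheapest element with a non-zero entry in row $i$. By (a) and the choice of $\eta_i$, these are exactly $e_i^+$ and $e_i^-$. This proves the first claim.

For $\lambda\notin(0,1)$, the second claim follows from (b). Otherwise, $\lambda$ lies strictly between two consecutive values among $0,\lambda_1,\dots,\lambda_r,1$, and $B^i$ is the only basis that is optimal at both. Since costs are affine, it is the only optimal basis in between. ∎

### 3.2 The circuits in a certificate

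For every circuit $C$, fix a vector $z^C\in\mathbb Q^C$ of coefficients of a non-trivial linear dependence among its columns. All entries of $z^C$ are non-zero.

**3.3 Definition.** A circuit $C$ *probes* row $i$ if $C\cap P_i\ne\emptyset$ and row $i$ vanishes on $C$.

Only these circuits can detect a change of row $i$ on $P_i$, and each of them checks a single linear equation.

**3.4 Lemma.** Let $i\in[r]$ and $0\ne\delta\in\mathbb Q^{P_i}$. There is a rational matroid $M_{i,\delta}$ of rank $r$ on $E$ with the following properties.

(a) Every independent set of $M$ is independent in $M_{i,\delta}$.

(b) At $\lambda_i$, some basis of $M_{i,\delta}$ is cheaper than $B^i$.

(c) A circuit $C$ of $M$ is dependent in $M_{i,\delta}$ unless it probes row $i$ and $\sum_{p\in C\cap P_i}z^C_p\delta_p\ne0$.

*Proof.* The entries $A_{ip}$ with $p\in P_i$ are zero, since $P_i$ and $N_i$ are disjoint. Replace them by $\varepsilon\delta_p$, where $\varepsilon>0$ is rational and so small that all non-zero minors of $A$ stay non-zero. This gives (a).

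If $\delta_p\ne0$, then $F_i+p$ is now a basis. As $c_{\lambda_i}(p)<\eta_i$, we get (b).

For (c), we may assume that $C$ meets $P_i$, since its columns are unchanged otherwise. If row $i$ of $A$ does not vanish on $C$, then no new row becomes non-zero on $C$. By Lemma 2.4, the columns of $C$ remain dependent. In the remaining case, $C$ probes row $i$. If the sum in (c) is zero, then $z^C$ is still a linear dependence. ∎

**3.5 Corollary.** Let $\mathcal C$ be a set of circuits, fewer than $|P_i|$ of which probe row $i$. Then there is a $\delta\ne0$ such that all members of $\mathcal C$ are dependent in $M_{i,\delta}$. In particular, $\mathcal C$ is not a certificate.

*Proof.* Setting the sums in Lemma 3.4(c) to zero gives fewer than $|P_i|$ homogeneous equations in $|P_i|$ unknowns. They have a non-zero rational solution $\delta$. By Lemma 3.4(b), the optimal value of $M_{i,\delta}$ at $\lambda_i$ differs from that of $M$, and so does $Y_{ESN}$. ∎

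To obtain lower bounds, we need to limit the number of rows that one circuit can probe. This is the purpose of the triangular pattern of the new elements: a circuit that probes two rows must cancel all rows in between using only elements of $U$.

**3.6 Lemma.** If $C$ probes rows $i$ and $i''$ and $i<i'<i''$, then
$$\sum_{u\in C\cap N_{i'}}A_{i'u}\,z^C_u=0.$$

*Proof.* Row $i$ vanishes on $C$, so every $e_j^-\in C$ has $j<i$. Row $i''$ vanishes on $C$, so every $e_j^+\in C$ has $j>i''$. All these columns are zero in row $i'$. Thus, the displayed equation is row $i'$ of the dependence $z^C$. ∎

## 4 A tight bound for local algorithms

Our first application concerns algorithms that stay close to the supported bases.

**4.1 Definition.** For an integer $h\ge1$, an algorithm is *$h$-local* if every set $Q$ it tests satisfies $|Q\setminus B|\le h$ for some supported basis $B$.

The Greedy algorithm only tests a subset of its result together with one further element. So dichotomic search is $1$-local. The same argument applies to the $O(m^2)$ algorithm of [BFR26], which greedily completes a subset of one supported basis to the next. Their adjacency-based algorithm starts with a Greedy run and then tests subsets of $B+e$ for supported bases $B$. It is $1$-local as well.

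**4.2 Theorem.** For all integers $1\le r\le m/3$, there is a non-degenerate instance on a transversal matroid with $m$ elements, rank $r$, and $|Y_{ESN}|=r+1$ on which

(a) every exact $h$-local algorithm performs at least $mr/(6h)$ tests, and

(b) every randomised $h$-local algorithm that errs with probability at most $1/3$ on each instance performs at least $mr/(18h^2)$ tests in expectation.

*Proof.* Let $U$ consist of $m-2r$ elements of cost zero, and choose the weights $\lambda_i$ arbitrarily. For odd $i$, set $P_i=U$ and $N_i=\emptyset$. For even $i$, set $P_i=\emptyset$ and $N_i=U$. This is a layout with $\sum_i|P_i|\ge mr/6$.

We claim that a circuit $C$ with $|C\cap U|=t$ probes at most $t$ rows. This is clear for $t=0$. If $t\ge1$ and $C$ probes $t+1$ rows, then at least $t$ even rows lie between the first and the last of them. On the columns $C\cap U$, any $t$ of these rows form a non-singular matrix, since $A$ is generic. By Lemma 3.6, $z^C$ vanishes on $C\cap U$, a contradiction.

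Fix a circuit in every dependent set. By Lemma 3.2, no supported basis meets $U$. Hence, the circuit of a set tested by an $h$-local algorithm has at most $h$ elements in $U$ and probes at most $h$ rows. Observation 2.3 and Corollary 3.5 now yield (a).

For (b), let $i$ be odd, let $p\in U$, and let $\delta$ be the unit vector of $p$. Run the algorithm on $M$ and on $M_{i,\delta}$ with the same random choices. By Lemma 3.4, the runs coincide unless the run on $M$ tests a set whose circuit contains $p$ and probes row $i$. The correct answers differ, so this event has probability at least $1/3$. There are at least $mr/6$ pairs $(i,p)$, and each test accounts for at most $h^2$ of them. ∎

For constant $h$, this matches the $O(m\,|Y_{ESN}|)$ tests of dichotomic search. For $r=\lfloor m/3\rfloor$, it also matches the $O(m^2)$ tests of [BFR26]. Moreover, an exact algorithm with $O(m^{2-\varepsilon})$ tests must sometimes test a set that has $\Omega(m^\varepsilon)$ elements outside each supported basis.

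## 5 A lower bound for all exact algorithms

In the previous layout, a circuit with many elements of $U$ may probe many rows. We now design a layout in which no circuit, whatever its size, probes two rows. Afterwards, we transfer the resulting bound to matroids of smaller rank.

### 5.1 A layout from a grid of lines

Suppose that a circuit probes row $i$ using an element $p$. By Lemma 3.6, it cannot probe a later row if some row in between is non-zero on $p$ and on no other element of the circuit. We call such an intermediate row a gate. Every row adds an exchange to the output, so each gate should work for many elements $p$.

To achieve this, we take the grid of lines from Elekes' incidence construction [Ele02] and let the lines through a common point share their gates. We shift the lines slightly, so that each of them is the lowest of this group somewhere near the point.

Let $1\le n\le s$ be integers. Let $\mathcal L$ be the set of the $ns^2$ functions
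$$\ell(t)=\sigma t+\tau,\qquad\sigma\in[s],\ \tau\in[ns],$$
and write $\sigma_\ell$ for the slope of $\ell$. Note that $\ell(x)\in[2ns]$ for $x\in[n]$.

The set $U=\mathcal L\times[s]$ contains $s$ copies of each line. We use the rescaled weight $t=(n+1)\lambda$ and give every copy of $\ell$ the cost
$$\varphi_\ell(t)=\ell(t)+\frac{\sigma_\ell^2}{8s}.$$
There are two types of rows.

- For $x\in[n]$ and $\ell\in\mathcal L$, the *check row* $(x,\ell)$ has
$$P_{(x,\ell)}=\{\ell\}\times[s],\qquad N_{(x,\ell)}=\{\ell'\in\mathcal L\setminus\{\ell\}:\ell'(x)\ge\ell(x)\}\times[s].$$
- For $x\in[n]$, $y\in[2ns]$, and $j\in[s]$, the *gate row* $(x,y,j)$ has
$$P_{(x,y,j)}=\emptyset,\qquad N_{(x,y,j)}=\{(\ell,j):\ell(x)=y\}.$$

**5.1 Lemma.** The rows can be assigned pairwise distinct values of $t$ that yield a layout, such that the check rows of $x$ lie in $(x-\frac12,x)$ and its gate rows lie in $(x,x+\frac12)$.

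*Proof.* Definition 3.1 imposes no condition on gate rows. For a check row $(x,\ell)$, consider $t=x-\sigma_\ell/(4s)$, which lies in $(x-\frac12,x)$. For every $\ell'\in\mathcal L$,
$$\varphi_{\ell'}(t)-\varphi_\ell(t)=\ell'(x)-\ell(x)+\frac{(\sigma_{\ell'}-\sigma_\ell)^2}{8s}.$$
This is positive if $\ell'\ne\ell$ and $\ell'(x)\ge\ell(x)$, because distinct lines that agree at $x$ have different slopes. These strict inequalities persist in a neighbourhood of $t$, so we can choose distinct values. All of them lie in $(0,n+1)$ and thus correspond to weights in $(0,1)$. ∎

We order the rows by these values and consider the instance of the layout.

**5.2 Lemma.** Every circuit probes at most one row.

*Proof.* Only check rows can be probed. Suppose that $C$ probes two different ones, $(x,\ell)$ and $(x',\ell')$.

First, let $x=x'$. Then $\ell\ne\ell'$, and we may assume that $\ell'(x)\ge\ell(x)$. The circuit contains a copy of $\ell'$, which belongs to $N_{(x,\ell)}$. So row $(x,\ell)$ does not vanish on $C$, a contradiction.

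Now let $x<x'$, and choose $j$ with $(\ell,j)\in C$. The gate row $(x,\ell(x),j)$ lies between the two check rows. Apart from $(\ell,j)$, all elements of $N_{(x,\ell(x),j)}$ belong to $N_{(x,\ell)}$ and are therefore not in $C$. Hence, the sum in Lemma 3.6 for this gate row consists of a single non-zero term, again a contradiction. ∎

**5.3 Theorem.** For all integers $1\le n\le s$, there is a non-degenerate instance on a transversal matroid with between $ns^3$ and $7ns^3$ elements, rank $3n^2s^2$, and $3n^2s^2$ exchanges for which every certificate has at least $n^2s^3$ circuits.

In particular, for $n=s$, the instance has $|Y_{ESN}|\le m$ and every exact algorithm performs $\Omega(m^{5/4})$ tests on it.

*Proof.* There are $n^2s^2$ check rows and $2n^2s^2$ gate rows. So the matroid has $ns^3+6n^2s^2$ elements, and Lemma 3.2 gives its rank and its exchanges. By Corollary 3.5, a certificate contains at least $s$ circuits probing each check row. By Lemma 5.2, no circuit is counted twice.

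For $n=s$, we have $m=7s^4$ and $|Y_{ESN}|=3s^4+1$, and Observation 2.3 shows that $s^5$ tests are needed. ∎

This bound is specific to independence tests. For the instance of any layout, $2r+2$ rank evaluations confirm the answer. It suffices to check that $E$ and all $B^i$ have rank $r$, and that each set $\{e:c_{\lambda_i}(e)<\eta_i\}$ has rank $r-1$. The argument of Lemma 3.2 then shows that the $B^i$ are optimal.

### 5.2 Obtaining instances of smaller rank

So far, the rank equals the number of exchanges. To separate the two, we let several copies of an instance take turns. Arranging the copies along a concave chain follows the packing argument in [Epp21].

**5.4 Lemma.** Let $(M,c)$ be the instance of a layout in which every circuit probes at most one row, and let $q\ge1$ be an integer. There is a non-degenerate instance on a rational matroid with $q|E|$ elements, rank $r$, and $(2q-1)r$ exchanges for which every certificate has at least $q\sum_i|P_i|$ circuits.

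*Proof.* Take the direct sum of copies $M_1,\dots,M_q$ of $M$ and let $\hat M$ be its truncation to rank $r$, in which all sets of more than $r$ elements become dependent. Truncations of rational matroids are rational: apply a linear map to $\mathbb Q^r$ that is injective on the span of each independent set of size $r$.

We now use the rescaled weight $t=q\lambda$. The copy of $e$ in $M_\nu$ receives the cost
$$c_{t-\nu+1}(e)+\Gamma'\psi_\nu(t),\qquad\text{where }\psi_\nu(t)=\nu(\nu-1)-2\nu t.$$
Fix $0<\rho<\min\{\lambda_1,1-\lambda_r\}$, so $\rho<\frac12$. Since $\psi_{\nu+1}(t)-\psi_\nu(t)=2(\nu-t)$, the following holds for sufficiently large $\Gamma'$.

(i) If $t\in[\nu-1,\nu]$ has distance at least $\rho$ from each of $1,\dots,q-1$, then the elements of $M_\nu$ are cheaper than all others.

(ii) If $|t-\nu|\le\rho$ with $\nu\in[q-1]$, then the elements of $M_\nu$ and $M_{\nu+1}$ are cheaper than all others.

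In case (i), the optimal bases are those of $M_\nu$. This gives $r$ exchanges per copy.

In case (ii), Lemma 3.2 shows that $M_\nu$ has the unique optimal basis $B^r$ and $M_{\nu+1}$ has the unique optimal basis $B^0$. An optimal basis of $\hat M$ consists of $r$ cheapest elements of their union. List the first basis as $u_1,\dots,u_r$ by decreasing cost and the second as $v_1,\dots,v_r$ by increasing cost. By property (c) in Section 3.1, these orders are strict and do not depend on $t$.

The cost of $u_j$ minus that of $v_j$ is affine in $t$ and strictly decreasing in $j$. By (i), it is negative at $\nu-\rho$ and positive at $\nu+\rho$. So $u_j$ is replaced by $v_j$ for $j=1,\dots,r$ at $r$ distinct weights. Hence, the instance is non-degenerate and has $(2q-1)r$ exchanges.

Finally, let $\mathcal C$ be a set of fewer than $q\sum_i|P_i|$ circuits of $\hat M$. Each of them is a circuit of a copy or has $r+1$ elements. As a circuit probes at most one row, some row $i$ of some copy $M_\nu$ is probed by fewer than $|P_i|$ members of $\mathcal C$.

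Replace this copy by the matroid $M_{i,\delta}$ from Corollary 3.5 and truncate the new direct sum to rank $r$. Independent sets stay independent and the members of $\mathcal C$ stay dependent. By (i) and Lemma 3.4(b), the optimal value at $t=\nu-1+\lambda_i$ decreases. So $\mathcal C$ is not a certificate. ∎

**5.5 Theorem.** Let $r\le k\le m$ be positive integers with $k\sqrt r\ge m$. There is a non-degenerate instance on a rational matroid with $\Theta(m)$ elements, rank $\Theta(r)$, and $|Y_{ESN}|=\Theta(k)$ on which every exact algorithm performs at least
$$\sqrt{mk}\;r^{1/4}$$
tests. The constants in the $\Theta$-notation are absolute.

*Proof.* Apply Lemma 5.4 to the layout of Section 5.1 with
$$q=\left\lceil \frac kr\right\rceil,\qquad n=\left\lceil\Big(\frac{k\sqrt r}{m}\Big)^{1/2}\right\rceil,\qquad s=\left\lceil\Big(\frac{m\sqrt r}{k}\Big)^{1/2}\right\rceil.$$
We have $n\le s$. All three rounded numbers are at least $1$, so rounding at most doubles them. Hence $n^2s^2=\Theta(r)$, $qn^2s^2=\Theta(k)$, and $qns^3=\Theta(m)$. Every certificate has at least $qn^2s^3\ge ks\ge\sqrt{mk}\,r^{1/4}$ circuits. ∎

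For $k=m$, this amounts to $\Omega(r^{1/4})$ tests per element and per exchange. For $r=k$, it gives $\Omega(m^{1/2}k^{3/4})$ tests throughout the range $m^{2/3}\le k\le m$.

## 6 An algorithm for instances with few exchanges

In this section, we bound how much stronger the results of Section 5 could be. The algorithm also shows that the locality assumption in Theorem 4.2 is necessary. We allow degenerate instances, assume $m\ge2$, and use the notation of Definition 2.1.

We halve the range of weights recursively and, in each range, delete or contract the elements whose status is evident. This scheme is taken from Eppstein's offline algorithm for minimum spanning trees [Epp94]. The work lies in bounding how many elements remain.

**6.1 Definition.** Let $J=[i,j]$ with integers $0\le i<j\le b$. We write $e\prec_Je'$ if $e<_ie'$ and $e<_je'$. An element $e$ of a minor $M'$ of $M$ is

- *redundant* if it is spanned in $M'$ by the elements $e'$ with $e'\prec_Je$, and
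- *forced* if it is not spanned in $M'$ by the elements $e'$ with $e'<_ie$ or $e'<_je$.

**Algorithm 6.1.** Compute $G^0$ with the Greedy algorithm. If $b\ge1$, call Solve$(M,[0,b])$, where Solve$(M',[i,j])$ performs the following steps.

1. Delete the redundant elements of $M'$ and contract the forced ones, obtaining $M''$.
2. If $j=i+1$, run the Greedy algorithm on $M''$ for $<_i$ and $<_j$, and report the elements that leave and enter.
3. Otherwise, let $l=\lfloor(i+j)/2\rfloor$ and call Solve$(M'',[i,l])$ and Solve$(M'',[l,j])$.

### 6.1 Proving correctness and implementing the algorithm

**6.2 Lemma.** Algorithm 6.1 reports the differences between $G^{i-1}$ and $G^i$ for all $i\in[b]$.

*Proof.* Costs are affine, so $e\prec_Je'$ implies $e<_le'$ for every index $l\in J$. Hence, for all these orderings, the Greedy algorithm rejects the redundant elements and accepts the forced ones. Deleting rejected elements and contracting accepted ones does not affect its other decisions, see [BFR26, Section 5]. By induction, for $l\in J$, the basis $G^l$ consists of the Greedy basis of $M''$ for $<_l$ and the elements contracted so far. ∎

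A test in a minor takes one test in $M$, as we simply add the contracted elements. For Step 1, we find exchanges by binary search, as in [CLS+19].

**6.3 Lemma.** If $M'$ has $n$ elements, then Step 1 needs $O(n\log m)$ tests.

*Proof.* Suppose we know the Greedy set $G$ of an ordered list of elements, and we insert a new element $e$ or move an element $e$ forwards. The other elements only gain predecessors, so the new Greedy set is a maximal independent subset of $G+e$. If $G+e$ is dependent, it omits the last element of the unique circuit. This element ends the shortest dependent prefix of $G+e$. Thus, an update takes $O(\log m)$ tests.

To find the redundant elements, insert the elements in the order $<_i$ into a list sorted by $<_j$. When $e$ is inserted, its predecessors are exactly the elements $e'\prec_Je$. So $e$ is redundant if and only if it is rejected at that moment.

To find the forced elements, start with the full list sorted by $<_j$ and its Greedy basis. Go through the elements in the order $<_i$. Move the first to the front and each further one directly behind those already moved. Just before $e$ is moved, its predecessors are the elements $e'$ with $e'<_ie$ or $e'<_je$. So $e$ is forced if and only if it is accepted at that moment. ∎

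### 6.2 Counting the tests

For a call with interval $J=[i,j]$, let $K_J$ be the ground set of $M''$ and let
$$k_J=\sum_{l=i+1}^j|G^l\setminus G^{l-1}|.$$
We first show that $K_J$ has no long chains.

**6.4 Lemma.** Every chain of $\prec_J$ in $K_J$ has at most $2k_J$ elements.

*Proof.* Consider the Greedy bases of $M'$ for the indices in $J$. Let $I$ be the set of elements that lie in all of them and $Z$ the set of elements that lie in none. Every element of the last basis that is not in $I$ enters at some step. So $M'/I$ has rank at most $k_J$.

Let $e\in K_J\setminus I$ and let $D$ be the set of elements $e'\prec_Je$ of $M'$. We claim that $I\cup D$ does not span $e$. Otherwise, there is a circuit $C\subseteq I\cup D\cup\{e\}$ containing $e$. As $e$ is not redundant, some element of $C$ comes after $e$ in $<_i$ or in $<_j$. The last element of $C$ in that ordering is neither $e$ nor in $D$, so it lies in $I$. But the Greedy algorithm rejects it, a contradiction.

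By the claim, the elements of a chain in $K_J\setminus I$ are independent in $M'/I$. So there are at most $k_J$ of them.

Now pass to the dual of $M'$ and reverse all orderings. The Greedy bases are replaced by their complements, so $Z$ takes the role of $I$ and $k_J$ is unchanged. If $S$, $T$, and $\{e\}$ partition a ground set, then $S$ spans $e$ in a matroid if and only if $T$ does not span $e$ in its dual. Hence, the redundant elements of the dual are the forced elements of $M'$.

The same argument therefore shows that a chain in $K_J\setminus Z$ has at most $k_J$ elements. Since $I$ and $Z$ are disjoint, the lemma follows. ∎

Consequently, $K_J$ splits into few antichains. We draw these as paths in the plane and count their edges as in [Szé97] and [Dey98]. For this, we use the crossing lemma [ACNS82, Lei83]: every drawing of a simple graph with $m$ vertices and $g\ge4m$ edges has at least $g^3/(64m^2)$ crossings.

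**6.5 Lemma.** The calls at any fixed depth of the recursion satisfy
$$\sum_J|K_J|=O\big(m+(mk)^{2/3}\big).$$

*Proof.* Represent $e$ by the point $(u,v)=(c_2(e)-c_1(e),\,c_2(e))$, so that $c_\lambda(e)=v-\lambda u$. Perturb the points so that, for every $l$, the values $v-\mu_lu$ are distinct and induce $<_l$. After a further, smaller perturbation, the $u$-coordinates are distinct and no three points are collinear.

Two elements are incomparable in $\prec_{[i,j]}$ if and only if the segment between them has its slope in $(\mu_i,\mu_j)$. So the antichains are exactly the vertex sets of the left-to-right polygonal paths with all slopes in this interval.

Group the elements of $K_J$ by the length of the longest chain ending in them. By Lemma 6.4, this partitions $K_J$ into at most $2k_J$ paths of this kind. Among all such partitions, choose one of minimum total Euclidean length.

No two of its paths cross. Indeed, suppose that segments $pp'$ and $qq'$, both directed to the right, cross. Replace them by $pq'$ and $qp'$, exchanging the tails of the two paths. Each new segment is the sum of a piece of $pp'$ and a piece of $qq'$, so it points to the right and has an admissible slope. The total length strictly decreases, a contradiction.

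Different calls at the same depth have disjoint open slope intervals. So their paths share no edge, and any two of them cross at most once. Moreover, $\sum_Jk_J\le k$. Altogether, we have at most $2k$ paths, and they form a drawing of a simple graph on $E$ with at most $2k^2$ crossings.

By the crossing lemma, this graph has $g=O(m+(mk)^{2/3})$ edges. Each path has one more vertex than it has edges, so $\sum_J|K_J|\le g+2k$. Finally, $k\le m^2$ implies $k\le(mk)^{2/3}$. ∎

**6.6 Theorem.** On an instance with $m$ elements and $k$ exchanges, Algorithm 6.1 deterministically computes $Y_{ESN}$, and a basis for each of its points, with
$$O\big((m+(mk)^{2/3})\log^2m\big)$$
independence tests and polynomially many further operations.

*Proof.* By Lemma 6.2, we obtain all bases $G^i$, and their images form $Y_{ESN}$. Since $b\le m^2$, the recursion has depth $O(\log m)$. The first call receives $m$ elements, and each set $K_J$ is passed to at most two calls. By Lemmas 6.3 and 6.5, each depth requires $O((m+(mk)^{2/3})\log m)$ tests. ∎

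## 7 Conclusion and Future Research

Among algorithms that only test sets within a constant number of elements of a supported basis, the $O(m^2)$ tests of [BFR26] are optimal. Without this restriction fewer tests suffice, but no exact algorithm is nearly linear in $m+k$. For $m^{2/3}\le k\le m$, the worst-case number of tests of the best exact algorithm on instances with $O(m)$ elements and $O(k)$ exchanges lies between
$$\Omega\big(m^{1/2}k^{3/4}\big)\qquad\text{and}\qquad O\big((mk)^{2/3}\log^2m\big).$$

We have not closed this gap, which is a factor of $m^{1/12}\log^2m$ for $k=m$. In addition, the bounds of Section 5 do not cover algorithms that may err with small probability, because the vector $\delta$ is chosen after the tests are known. It remains open whether such algorithms can be nearly linear in $m+k$.
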